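\documentclass[aps,12pt]{revtex4}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\kl}{\mathrm{KL}}
\newcommand{\PBR}{\mathrm{PBR}}
\newcommand{\Expt}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}_{0}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}

\begin{document}

\title{The Optimal Cost of Stopping Rules for Memory-Robust $p$-Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Allowing an experiment to stop at a data-dependent time makes its
  $p$-value larger. For $n$ Bernoulli trials and one particular test
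  supermartingale, Wills, Knill, Coakley and Zhang found that it grows by
  a factor of order $n$. We determine the smallest possible factor, to
  within $n^{o(1)}$, over all tests. The result holds for every closed
  convex null hypothesis with full support on a finite set of outcomes,
  with arbitrary memory between trials, and for every set of $K$ possible
  stopping times between $n$ and $2n$. The factor is $K^{\rho}$, where
  $\rho\in(0,1]$ is an explicit function of the null and of the unknown
  true distribution. We construct a test that attains it and prove that
  no test does better except on a vanishing fraction of distributions and
  times. For a null given by one linear inequality, $\rho$ is the squared
  correlation between the logarithm and the reciprocal of the optimal
  test factor. It equals $1$ only if the inequality involves a two-valued
  function, so Bernoulli trials are a worst case.
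\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\label{s:intro}

In a Bell test or an entanglement certification, the null hypothesis
confines the distribution of each trial to a convex set. The devices may
have memory, so the member of this set that governs a trial can depend on
all earlier outcomes. Test supermartingales~\cite{Ville,Shafer} give
$p$-values that are valid in this situation and that remain valid under any
stopping rule. The prediction-based ratio (PBR) method of Zhang, Glancy and
Knill~\cite{ZGK} constructs one whose $p$-value decays at the optimal
exponential rate when the trials are independent and identically
distributed (i.i.d.) outside the null. Fixing the number $n$ of trials does
not improve this rate, see also Ref.~\cite{BHLP}. The cost of allowing
stopping rules therefore lies in the subexponential factor.

Wills, Knill, Coakley and Zhang~\cite{WKCZ} calculated this factor in an
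example. According to their Thm.~2, for Bernoulli trials the negative
logarithm of a PBR $p$-value is $\log(n)/2+O(1)$ below the
Chernoff-Hoeffding exponent, and that of the exact binomial $p$-value is
$\log(n)/2+O(1)$ above it. They interpreted the gap as the cost of
robustness against stopping rules. They expected other test
supermartingales to behave similarly, and offered the example as a guide to
general nulls, for which no exact test was available for comparison.

Here we solve the general problem to the order of the $\log(n)$ term.
Suppose that the experiment may stop at any of $K$ prescribed times between
$n$ and $2n$. We show that the best negative logarithm of a $p$-value
differs from the Chernoff-Hoeffding exponent by
$-\kappa\log(n)/2+\rho\log(n/K)+o(\log(n))$, wherever the $K$ times are
placed. The coefficients $\kappa\geq 1$ and $\rho\in(0,1]$ are determined by
the first two derivatives of the Kullback-Leibler (KL) divergence to the
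null. For Bernoulli trials $\kappa=\rho=1$, and the cases $K=n+1$ and $K=1$
give the two logarithmic terms of Ref.~\cite{WKCZ}. In general the gap
between these cases is $\rho\log(n)$, and every $\rho\in(0,1]$ occurs with
at most three outcomes. If $\rho<1$, then $K$ stopping times cost a factor
$K^{\rho}$ instead of the factor $K$ from the union bound. If all times are
allowed, we show further that the PBR method is optimal to within a bounded
factor, also among tests that are not given by a test supermartingale.

For nulls with memory and a fixed number of trials,
Bierhorst~\cite{Bierhorst} and Elkouss and Wehner~\cite{EW} showed that the
binomial tail is the exact $p$-value for a sum of two-valued scores.
Ref.~\cite{Bierhorst} also observes that memory can increase the tail
probability for scores with more values, and Ref.~\cite{EW} bounds such
tails. These results concern a given statistic rather than the best test.
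For a null given by one linear inequality, universal portfolios come within
$\log(n)/2+O(1)$ of the Chernoff-Hoeffding exponent at all
times~\cite{CO,OJ}, and Ref.~\cite{Ming} removes the logarithmic loss for
independent trials and fixed $n$. Our result shows that with memory and
fixed $n$, the optimal correction is $(\rho-1/2)\log(n)$, which can have
either sign. Koning and van Meer~\cite{KvM} showed that any test can be
made robust against stopping without loss at one planned time. The question
here is what is lost when good performance is required at many times.
Corenflos~\cite{Corenflos} studies this question for the expected logarithm
of e-processes and finds a loss of order $\log\log(n)$ for an i.i.d.\
Gaussian null.

Several of our ingredients have precedents. Lower bounds of order $\log(n)$
that hold for most parameter values go back to Rissanen~\cite{Rissanen}, and
Pollak~\cite{Pollak} proved near-optimality of mixture stopping rules in
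one-parameter exponential families. The term $\kappa\log(n)/2$ is of the
type found for plug-in codes by Gr\"unwald and de Rooij~\cite{GdR}. Bets
that aim at a target by a deadline are used in Refs.~\cite{VO,Clerico}. We
analyze ours by treating the target as advance information about the data.
The value of such information to an investor was studied by Barron and
Cover~\cite{BC} and by Pikovsky and Karatzas~\cite{PK}.

Sect.~\ref{s:basic} fixes notation and recalls how forecasts give test
supermartingales. Sect.~\ref{s:tests} defines the tests and proves their
validity. Sect.~\ref{s:comp} states and discusses the results, of which
Thm.~\ref{t:main} is the main one, and Sect.~\ref{s:conclusion} describes
their scope. The asymptotic statements are proven in the Appendix.

\section{Basic Concepts}
\label{s:basic}

The trials have outcomes $X_{1},X_{2},\ldots$ in a set $\cX$ with
$d+1\geq 2$ elements. We write $\mathbf{X}_{\leq t}$ for the first $t$
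outcomes and $\hat\nu_{t}$ for their empirical distribution. Functions and
distributions on $\cX$ are vectors in $\mathbb{R}^{\cX}$, with the standard
inner product $\ip{\cdot}{\cdot}$ and norm $|\cdot|$. Products, quotients
and natural logarithms of vectors are taken entrywise. The set of
distributions is $\Delta$, and $\Delta^{\circ}$ consists of the strictly
positive ones.

Throughout, the null $\cH$ is a closed convex proper subset of $\Delta$ with
full support, meaning that it contains some $\mu_{0}\in\Delta^{\circ}$. As
in Ref.~\cite{WKCZ}, the extended null $\overline{\cH}$ consists of the laws
of $(X_{t})$ under which every conditional distribution of $X_{t+1}$ given
$\mathbf{X}_{\leq t}$ is in $\cH$. Let $\cN$ be a set of positive integers,
which we call a schedule. Statistics
$P_{N}=P_{N}(\mathbf{X}_{\leq N})\geq 0$ are \emph{$p$-values valid on
$\cN$} if
\begin{equation}
  M(P_{N}\leq a\textrm{ for some }N\in\cN)\leq a
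  \quad\textrm{for all $M\in\overline{\cH}$ and $a\geq 0$.}
  \label{e:valid}
\end{equation}
For $\cN=\{n\}$ this is the usual requirement for a fixed number of trials.
If Eq.~\ref{e:valid} holds for the schedule of all positive integers, the
$p$-values are \emph{stopping robust}. We refer to $-\log(P_{N})$ as the
$\log(p)$-value.

For $q\in\Delta$ let
\begin{equation}
  D(q)=\min_{\mu\in\cH}\kl(q|\mu),\qquad
  \kl(q|\mu)=\sum_{x}q(x)\log\frac{q(x)}{\mu(x)}.
\end{equation}
Then $D\leq D_{\max}=\max_{x}\log(1/\mu_{0}(x))$. Our reference value is
the Chernoff-Hoeffding exponent $ND(\hat\nu_{N})$. For Bernoulli trials it
is the $\log(p)$-value of the Chernoff-Hoeffding test. If
$q\in\Delta^{\circ}$, the minimizer $\mu_{q}$ is unique and strictly
positive, and we define
\begin{equation}
  F_{q}=q/\mu_{q},\qquad g_{q}=\log(F_{q}),\qquad
  h_{q}=g_{q}-D(q),\qquad V(q)=\ip{q}{h_{q}^{2}}.
\end{equation}
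Thus $g_{q}$ has mean $D(q)$ and variance $V(q)$ under $q$, and both are
positive if $q\notin\cH$. The first-order condition that characterizes
$\mu_{q}$ is~\cite{ZGK}
\begin{equation}
  \ip{\mu}{F_{q}}\leq 1\quad\textrm{for all $\mu\in\cH$.}
  \label{e:factor}
\end{equation}

A \emph{forecast} is a sequence $(q_{t})_{t\geq 0}$ in $\Delta^{\circ}$ with
$q_{t}$ a function of $\mathbf{X}_{\leq t}$. It defines two laws $Q$ and
$M$, with conditional distributions $q_{t}$ and $\mu_{q_{t}}$ for $X_{t+1}$.
We denote the probabilities that they assign to the observed
$\mathbf{X}_{\leq N}$, and the ratio of these, by
\begin{equation}
  Q_{N}=\prod_{t<N}q_{t}(X_{t+1}),\qquad
  M_{N}=\prod_{t<N}\mu_{q_{t}}(X_{t+1}),\qquad
  T_{N}=\frac{Q_{N}}{M_{N}}=\prod_{t<N}F_{q_{t}}(X_{t+1}).
  \label{e:qmt}
\end{equation}
By Eq.~\ref{e:factor}, $T$ is a test supermartingale: It is positive, starts
at $1$, and is a supermartingale under every member of $\overline{\cH}$.
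Ville's inequality~\cite{Ville} says that such a process ever reaches $c$
with probability at most $1/c$. The law $M$ itself belongs to
$\overline{\cH}$, which we use to bound the performance of other tests.

Performance is evaluated under the law $\Prob_{\nu}$ of i.i.d.\ trials with
a distribution $\nu\notin\cH$ that is unknown to the tests. For statements
about most $\nu$, we first draw $\nu$ from a fixed but arbitrary probability
density on $\Delta\setminus\cH$, with respect to $d$-dimensional volume, and
write $\Prob$ for the joint law of $\nu$ and the outcomes. The symbols
$o_{P}$ and $O_{P}$ denote orders in probability as $n\to\infty$.

\section{Hypothesis Tests for Convex Nulls}
\label{s:tests}

The first test is the PBR test for Laplace's forecast
\begin{equation}
  p_{t}(x)=\frac{t\hat\nu_{t}(x)+1}{t+d+1}.
\end{equation}
Its law $Q$ is the uniform mixture of all i.i.d.\ laws, and we denote it by
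$W$. We write $T_{\PBR,N}$ for its test supermartingale and
$P_{\PBR,N}=1/T_{\PBR,N}$.

The second test is designed for a non-empty schedule
$\cN\subseteq\{n,\ldots,2n\}$ with $K$ elements, where $n\geq 8$. It uses a
separate test supermartingale for each significance level $e^{-j}$. To
motivate the definition, note that this supermartingale matters most when
the data only just permit rejection at level $e^{-j}$, that is, when
$ND(\hat\nu_{N})$ is close to $j$. Its forecast may as well assume that this
will happen. If the $N-t$ remaining trials have frequencies $q$, then to
first order $ND(\hat\nu_{N})$ is $ND(p_{t})+(N-t)\ip{q-p_{t}}{g_{p_{t}}}$.
We choose the $q$ closest to $p_{t}$ in $\chi^{2}$ distance for which this
expression equals $j$.

Precisely, let $m=\lceil(\log n)^{4}\rceil$. For an integer $j$ and
$N\in\cN$ define
\begin{equation}
  q_{t}^{j,N}=p_{t}\,(1+b_{t}^{j,N}h_{p_{t}}),\qquad
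  b_{t}^{j,N}=\frac{j-ND(p_{t})}{(N-t)V(p_{t})}.
  \label{e:target}
\end{equation}
The formula for $b_{t}^{j,N}$ is used if $m\leq t\leq N-m$, $V(p_{t})>0$,
and its value satisfies
$|b_{t}^{j,N}|\max_{x}|h_{p_{t}}(x)|\leq 1/\log(n)$. Otherwise we set
$b_{t}^{j,N}=0$. Since $\ip{p_{t}}{h_{p_{t}}}=0$, this is a forecast. Let
$Q^{j,N}$ and $T^{j,N}$ be its law and test supermartingale.

We combine the times in the schedule by averaging the laws rather than the
supermartingales. The law $Q^{j}=K^{-1}\sum_{N\in\cN}Q^{j,N}$ belongs to the
forecast
\begin{equation}
  q_{t}^{j}=p_{t}\,(1+b_{t}^{j}h_{p_{t}}),\qquad
  b_{t}^{j}=\frac{\sum_{N\in\cN}Q_{t}^{j,N}b_{t}^{j,N}}
                 {\sum_{N\in\cN}Q_{t}^{j,N}}.
  \label{e:mix}
\end{equation}
Let $M^{j}$ and $T^{j}$ be obtained from this forecast by Eq.~\ref{e:qmt},
and let $j_{n}=\lceil 2n(D_{\max}+1)\rceil$. The \emph{targeted test} has
$p$-values $P_{\cN,t}$ given by
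\begin{equation}
  -\log(P_{\cN,t})=
  \max\{j\in\{1,\ldots,j_{n}\}:T_{t}^{j}\geq e^{j}\}-\log(2),
  \label{e:ptarget}
\end{equation}
where the maximum of the empty set is $0$.

\begin{theorem}\label{t:valid}
  The $p$-values $P_{\PBR,t}$ and $P_{\cN,t}$ are stopping robust.
\end{theorem}

\begin{proof}
  For $P_{\PBR}$ this is Ville's inequality. For $0<a<1$, let $j_{0}$ be the
  least integer with $2e^{-j_{0}}\leq a$. If $P_{\cN,t}\leq a$ for some $t$,
  then some $T^{j}$ with $j\geq j_{0}$ reaches $e^{j}$. This has probability
  at most $\sum_{j\geq j_{0}}e^{-j}\leq 2e^{-j_{0}}\leq a$.
\end{proof}

The targeted test is therefore valid even if the experiment stops outside
the schedule. The schedule only determines where it performs well.

\section{Comparison of $p$-Values}
\label{s:comp}

Extend $D$ to positive vectors by $D(cq)=cD(q)$ for $c>0$. The extension is
convex and has gradient $g_{q}$ at $q$. We call
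$\nu\in\Delta^{\circ}\setminus\cH$ \emph{regular} if this gradient is
differentiable at $\nu$. Almost every $\nu\notin\cH$ is regular, with no
smoothness assumption on $\cH$ (Lem.~\ref{l:calculus}). For regular $\nu$,
let $H$ be the Hessian of $D$ at $\nu$, let
$\Sigma=\diag(\nu)-\nu\nu^{\top}$ be the covariance matrix of one trial, and
define
\begin{equation}
  \kappa=\tr(H\Sigma),\qquad
  \rho=\frac{\ip{\Sigma g_{\nu}}{H\Sigma g_{\nu}}}
            {\ip{g_{\nu}}{\Sigma g_{\nu}}}.
  \label{e:coeffs}
\end{equation}
These two functions of $\nu$ determine the optimal $\log(p)$-value for every
schedule.

\begin{theorem}\label{t:main}
  For each $n$ let $\cN\subseteq\{n,\ldots,2n\}$ be a schedule with
  $K=K(n)\geq 1$ elements, and define
  \begin{equation}
    \Lambda_{N}=ND(\hat\nu_{N})-\frac{\kappa}{2}\log(n)
    +\rho\log\left(\frac{n}{K}\right).
    \label{e:Lambda}
  \end{equation}
  For every $\epsilon>0$, the following hold as $n\to\infty$.
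  \begin{enumerate}[(a)]
  \item The targeted test satisfies
    \begin{equation}
      \max_{N\in\cN}\;
      \Prob\bigl(-\log(P_{\cN,N})\leq\Lambda_{N}-\epsilon\log(n)\bigr)\to 0.
    \end{equation}
  \item Any $p$-values $P_{N}$ valid on $\cN$, which may depend on $n$,
    $\cN$ and the density of $\nu$, satisfy
    \begin{equation}
      \frac{1}{K}\sum_{N\in\cN}
      \Prob\bigl(-\log(P_{N})\geq\Lambda_{N}+\epsilon\log(n)\bigr)\to 0.
    \end{equation}
  \end{enumerate}
\end{theorem}

Comparison with the case $K=1$ shows that a schedule of $K$ times multiplies
the best $p$-value by $K^{\rho}n^{o(1)}$. For instance, $n^{\beta}$
consecutive times and $n^{\beta}$ evenly spread times both cost
$n^{\rho\beta+o(1)}$. If $\rho<1$ and $0<\beta<1$, the targeted test improves
by a power of $n$ both on the PBR test and on the union bound over optimal
tests for the individual times. An infinite schedule can be handled by
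applying the test to each dyadic block $[2^{k},2^{k+1})$ and multiplying its
$p$-values by $k(k+1)$, which does not affect the $\log(n)$ term.

Both averages in (b) are needed. A test may favor one time in the schedule
by applying (a) to that time alone. It may also favor one distribution $\nu$
by using the constant test factor $F_{\nu}$, which avoids the term with
$\kappa$ at that $\nu$. For the two extreme schedules, attainability holds
at every regular $\nu$.

\begin{theorem}\label{t:pointwise}
  If $\nu$ is regular, then under $\Prob_{\nu}$,
  \begin{align}
    -\log(P_{\PBR,n})&=nD(\hat\nu_{n})-\frac{\kappa}{2}\log(n)
      +o_{P}(\log(n)),\label{e:pbr}\\
    -\log(P_{\{n\},n})&\geq nD(\hat\nu_{n})
      +\left(\rho-\frac{\kappa}{2}\right)\log(n)-o_{P}(\log(n)).
      \label{e:fixed}
  \end{align}
\end{theorem}

Next we evaluate the coefficients.

\begin{theorem}\label{t:coeffs}
  \begin{enumerate}[(a)]
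  \item At every regular $\nu$, $0<\rho\leq 1\leq\kappa\leq d$.
  \item Let $\cH$ be a polytope and $\nu\in\Delta^{\circ}\setminus\cH$.
    Suppose that $\mu_{q}$ is in the relative interior of the same face for
    all $q$ near $\nu$. Let $U$ be the space of functions with mean zero
    under every distribution in this face. Then $\nu$ is regular,
    $\kappa=\dim(U)$, and
    $\rho=\max_{0\neq u\in U}\Corr_{\nu}(g_{\nu},u/F_{\nu})^{2}$.
  \item Let $\cH=\{\mu\in\Delta:\ip{\mu}{f}\leq 0\}$, where $f$ takes both
    signs. Then every $\nu\in\Delta^{\circ}\setminus\cH$ is regular, and
    \begin{equation}
      \kappa=1,\qquad \rho=\Corr_{\nu}(\log(F_{\nu}),1/F_{\nu})^{2}.
    \end{equation}
    In this case $\rho=1$ if and only if $f$ takes exactly two values.
  \end{enumerate}
\end{theorem}

The Bernoulli null of Ref.~\cite{WKCZ}, success probability at most
$\varphi$, is case (c) with $\cX=\{0,1\}$ and $f(x)=x-\varphi$. There
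$\kappa=\rho=1$, and Eqs.~\ref{e:pbr} and~\ref{e:fixed} have the terms
$\mp\log(n)/2$ found in that reference. By (a), no null has a larger
coefficient for the gap.

For an example with a smaller gap, let $f=(1,0,-1)$ on three outcomes. This
is the form of a Clauser-Horne inequality in which some trials do not
contribute to the score. Take $\nu=((1+\lambda)/4,\,1/2,\,(1-\lambda)/4)$
with $0<\lambda<1$. Then $\mu_{\nu}=(1/4,1/2,1/4)$, $F_{\nu}=1+\lambda f$,
and
\begin{equation}
  \rho=\frac{1-\lambda^{2}}{8V(\nu)}
  \left(\log\frac{1+\lambda}{1-\lambda}\right)^{2}.
\end{equation}
This tends to $1$ as $\lambda\to 0$ and to $0$ as $\lambda\to 1$, so it takes
every value in between. It is about $0.87$ at $\lambda=0.8$ and $0.39$ at
$\lambda=0.99$. Where $\rho>1/2$, the targeted $p$-value for fixed $n$ is
smaller than $e^{-nD(\hat\nu_{n})}$ by a power of $n$. On the other hand
$\rho<1/2$ on an open set of distributions, so by Thm.~\ref{t:main}(b), no
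constant multiple of $e^{-nD(\hat\nu_{n})}$ is a valid $p$-value for large
$n$. The ordering of the exact, Chernoff-Hoeffding and PBR tests in Thm.~1 of
Ref.~\cite{WKCZ} therefore does not extend to three outcomes.

When every time is allowed, the error term in the optimality statement can
be reduced to a constant.

\begin{theorem}\label{t:bounded}
  If the $p$-values $P_{N}$ are stopping robust and $c_{n}\to\infty$, then
  \begin{equation}
    \frac{1}{n+1}\sum_{N=n}^{2n}
    \Prob\bigl(P_{N}\leq e^{-c_{n}}P_{\PBR,N}\bigr)\to 0.
  \end{equation}
\end{theorem}

For Bernoulli trials with success probability above $\varphi$, our PBR test
factors almost surely agree with those of Ref.~\cite{WKCZ} after finitely
many trials. Combining Thm.~\ref{t:bounded} with Thm.~2 of that reference
shows that, for most times and success probabilities, every stopping-robust
$p$-value exceeds the exact binomial one by a factor of order at least $n$.

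\section{Conclusion}
\label{s:conclusion}

For convex nulls with memory, the optimal cost of $K$ stopping times is
$\rho\log(K)+o(\log(n))$ in the $\log(p)$-value. The gap of $\log(n)$ found
in Ref.~\cite{WKCZ} cannot be reduced for Bernoulli trials, and to leading
order it bounds the gap for every null considered here.

Our expansions are coarser than the Bernoulli formulas of
Ref.~\cite{WKCZ}, which include the constant terms. In particular, they do
not resolve the cost of $n^{o(1)}$ stopping times. They concern
exponentially small $p$-values, not confidence intervals at a fixed level.
Finally, the optimality statements average over a full-dimensional set of
distributions. If the true distribution is known to satisfy linear
equalities, such as no-signaling conditions, Thm.~\ref{t:pointwise} still
applies at regular points, but tests that use these equalities may do
better.

\section{Appendix}
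\label{s:app}

\subsection{Preliminaries}

For a regular $\nu$ we abbreviate $g=g_{\nu}$, $V=V(\nu)$ and
$v=\Sigma g=\nu h_{\nu}$. Then $\ip{g}{v}=V>0$ and $\ip{v}{Hv}=\rho V$.

Test factors and forecast probabilities have expansions of the same form. To
treat them together, we let $(\psi_{q},\Gamma,\gamma)$ stand for either of
the triples
\begin{equation}
  (g_{q},\,H,\,\rho)\qquad\textrm{or}\qquad
  (\log(q),\,\diag(1/\nu),\,1).
  \label{e:triples}
\end{equation}
In both cases $\ip{v}{\Gamma v}=\gamma V$.

\begin{lemma}\label{l:calculus}
  For $p\in\Delta$ and $q\in\Delta^{\circ}$,
  \begin{equation}
    0\leq D(p)-\ip{p}{g_{q}}\leq\kl(p|q).
    \label{e:sandwich}
  \end{equation}
  The extension of $D$ is convex and continuously differentiable, with
  gradient $g_{q}$ at $cq$. Almost every $\nu\in\Delta\setminus\cH$ is
  regular. At a regular $\nu$, $H$ is symmetric and $H\nu=0$. Furthermore,
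  for distributions $\nu+r$ and $\nu+\delta$, uniformly in $r$ as
  $\delta\to 0$,
  \begin{align}
    |\psi_{\nu+\delta}-\psi_{\nu}|&=O(|\delta|),\label{e:lip}\\
    \ip{\nu+r}{\psi_{\nu+\delta}-\psi_{\nu}}
    &=\ip{r}{\Gamma\delta}-\tfrac12\ip{\delta}{\Gamma\delta}
      +o(|\delta|)(|r|+|\delta|).\label{e:taylor}
  \end{align}
\end{lemma}

\begin{proof}
  For $\mu\in\cH$ with $\kl(p|\mu)<\infty$, Jensen's inequality and
  Eq.~\ref{e:factor} give
  $\ip{p}{g_{q}}-\kl(p|\mu)\leq\log\ip{\mu}{F_{q}}\leq 0$. Also
  $D(p)\leq\kl(p|\mu_{q})=\kl(p|q)+\ip{p}{g_{q}}$. This proves
  Eq.~\ref{e:sandwich}. It follows that $D(z)=\max_{q}\ip{z}{g_{q}}$ for
  positive vectors $z$, so $D$ is convex. Because the upper bound in
  Eq.~\ref{e:sandwich} is of second order in $p-q$, $D$ is differentiable
  with the stated gradient. The gradient of a differentiable convex function
  is continuous, and by Alexandrov's theorem it is differentiable almost
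  everywhere (Ref.~\cite{RW}, Thm.~13.51). Here the gradient is constant on
  rays, so it is differentiable at almost every point of $\Delta^{\circ}$,
  and $H\nu=0$. The derivative of a gradient is symmetric wherever it exists.

  Eq.~\ref{e:lip} follows from differentiability. For the first triple and
  $q=\nu+\delta$, the left-hand side of Eq.~\ref{e:taylor} is
  $\ip{r-\delta}{g_{q}-g}+D(q)-\ip{q}{g}$. Substitute
  $g_{q}-g=H\delta+o(|\delta|)$ and its integrated form
  $D(q)-\ip{q}{g}=\ip{\delta}{H\delta}/2+o(|\delta|^{2})$. For the second
  triple, expand $\log(1+\delta/\nu)$ and use $\sum_{x}\delta(x)=0$.
\end{proof}

Thms.~\ref{t:main} and~\ref{t:bounded} assert that certain bounded functions
of $\nu$ tend to zero in measure. This property passes to absolutely
continuous measures, so from now on $\nu$ is uniform on $\Delta\setminus\cH$
under $\Prob$. There is then a constant $C_{0}$ such that
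\begin{equation}
  \Prob(B)\leq C_{0}W(B)
  \label{e:PW}
\end{equation}
for every event $B$ determined by the outcomes. An $o_{P}$ or $O_{P}$
statement that holds under $\Prob_{\nu}$ for every regular $\nu$ also holds
under $\Prob$, by bounded convergence and Fatou's lemma. In bounds that
involve $t$, factors $o_{P}(1)$ and $O_{P}(1)$ do not depend on $t$.

We use the fact that a martingale starting at $0$ with predictable quadratic
variation $O_{P}(\log(n))$ is $O_{P}(\sqrt{\log(n)})$. To see this, stop it
before the variation exceeds $C\log(n)$ and apply Chebyshev's inequality.

Let $N=N(n)$ be any sequence with $N\in\cN$, and let $I=\{m,\ldots,N-m\}$.
The deviations of the past and of the future frequencies from $\nu$ are
\begin{equation}
  A_{t}=\hat\nu_{t}-\nu,\qquad
  R_{t}=\frac{N\hat\nu_{N}-t\hat\nu_{t}}{N-t}-\nu .
\end{equation}

\begin{lemma}\label{l:sums}
  Under $\Prob_{\nu}$, each of $\sum_{t\in I}A_{t}A_{t}^{\top}$ and
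  $\sum_{t\in I}R_{t}R_{t}^{\top}$ equals $\Sigma\log(n)+o_{P}(\log(n))$.
  Furthermore, $\sum_{t\in I}|A_{t}||R_{t}|=O_{P}(1)$ and
  $\max_{t\in I}(|A_{t}|+|R_{t}|)=O_{P}(m^{-1/2})$.
\end{lemma}

\begin{proof}
  For a fixed vector $a$, $S_{t}=t\ip{a}{A_{t}}$ is a sum of $t$ bounded,
  centered i.i.d.\ variables. The mean of $\sum_{t\in I}S_{t}^{2}/t^{2}$ is
  $\ip{a}{\Sigma a}(\log(n)+O(\log(m)))$. For $s\leq t$ we have
  $\Cov(S_{s}^{2},S_{t}^{2})=\Var(S_{s}^{2})=O(s^{2})$, so the variance is
  $O(\sum_{s\leq t\leq N}t^{-2})=O(\log(n))$. Chebyshev's inequality and
  polarization give the first claim for $A_{t}$. Doob's inequality for the
  reverse martingale $A_{t}$ bounds its maximum. Reversing the order of the
  first $N$ trials gives both claims for $R_{t}$. Finally
  $\Expt(|A_{t}||R_{t}|)\leq(t(N-t))^{-1/2}$, and these bounds have a
  bounded sum.
\end{proof}

\subsection{The Coefficients $\kappa$ and $\rho$}

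\begin{proof}[Proof of Thm.~\ref{t:coeffs}]
  Let $L$ be the space of functions with mean zero under $\nu$, with inner
  product $\Cov_{\nu}$. For $a\in L$ we have $\Sigma a=\nu a$. The operator
  $H\Sigma$ annihilates constants, and it maps $L$ into $L$ because $H$ is
  symmetric and $H\nu=0$. It is self-adjoint on $L$, since
  $\Cov_{\nu}(a',H\Sigma a)=\ip{\nu a'}{H(\nu a)}$. Comparing second-order
  terms in Eq.~\ref{e:sandwich} with $q=\nu$ and $p=\nu(1+sa)$ shows that its
  eigenvalues are in $[0,1]$. Now $\kappa$ is its trace and $\rho$ is its
  Rayleigh quotient at $h_{\nu}$. Hence $\kappa\leq d$ and $\rho\leq 1$.

  For $q=(1-s)\nu+s\mu_{\nu}$ with $0\leq s<1$, the function
  $q/\mu_{\nu}=(1-s)F_{\nu}+s$ satisfies Eq.~\ref{e:factor}, so
  $\mu_{q}=\mu_{\nu}$. Differentiating $g_{q}=\log(q/\mu_{\nu})$ at $s=0$
  gives $H(\nu-\mu_{\nu})=1-1/F_{\nu}$. Thus $a=1-1/F_{\nu}$, for which
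  $\nu a=\nu-\mu_{\nu}$, is an eigenvector with eigenvalue $1$. It follows
  that $\kappa\geq 1$ and $\rho\geq\Corr_{\nu}(g,a)^{2}$. This correlation
  is positive because $a$ is a strictly increasing function of the
  non-constant $g$. This proves (a).

  In (b), the linear function $\mu\mapsto\ip{\mu}{F_{q}}$ attains its maximum
  $1$ at a relative interior point of the face, so it equals $1$ on the face.
  Therefore $F_{q}-1\in U$, and
  \begin{equation}
    \ip{q}{u/F_{q}}=0\quad\textrm{for all $u\in U$.}
    \label{e:score}
  \end{equation}
  The Jacobian of these equations with respect to $F_{q}-1\in U$ is negative
  definite. By continuity of $F_{q}$ and the implicit function theorem,
  $F_{q}$ is smooth near $\nu$. For $a\in L$, the derivative of $g_{q}$ in
  the direction $\nu a$ is $H\Sigma a$, and it lies in the subspace
  $U/F_{\nu}$ of $L$. Differentiating Eq.~\ref{e:score} gives
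  $\Cov_{\nu}(a-H\Sigma a,u/F_{\nu})=0$ for all $u\in U$. So $H\Sigma$ is the
  orthogonal projection onto $U/F_{\nu}$, which proves (b).

  In (c), for $q\in\Delta^{\circ}\setminus\cH$ the minimizer $\mu_{q}$ is
  positive and satisfies $\ip{\mu_{q}}{f}=0$, since otherwise it could be
  moved toward $q$. Thus (b) applies with $U$ spanned by $f$, and
  $F_{\nu}=1+\lambda f$ with $\lambda\neq 0$. The formula follows from
  $\lambda f/F_{\nu}=1-1/F_{\nu}$. We have $\rho=1$ exactly when
  $\log(F_{\nu})$ is an affine function of $1/F_{\nu}$. By strict concavity
  of the logarithm, this is the case exactly when $F_{\nu}$ takes two values.
\end{proof}

\subsection{Log-$p$-Value Approximations for One Stopping Time}

In this subsection and the next, the level index is the random variable
\begin{equation}
  J=\lfloor ND(\hat\nu_{N})+c(n,\nu)\rfloor,
  \label{e:J}
\end{equation}
where $c$ is measurable in $\nu$ and $c(n,\nu)=O(\log(n))$ for each regular
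$\nu$. Since $0<D(\nu)\leq D_{\max}$, we have $1\leq J\leq j_{n}$ with
probability tending to $1$.

\begin{lemma}\label{l:one}
  If $\nu$ is regular, then under $\Prob_{\nu}$,
  $\sum_{t}(b_{t}^{J,N})^{2}=O_{P}(\log(n))$ and
  \begin{align}
    \log(T_{\PBR,N})&=ND(\hat\nu_{N})-\frac{\kappa}{2}\log(n)
      +o_{P}(\log(n)),\label{e:one:pbr}\\
    \log(T_{N}^{J,N}/T_{\PBR,N})&=\rho\log(n)+o_{P}(\log(n)),
      \label{e:one:T}\\
    \log(Q_{N}^{J,N}/W_{N})&=\log(n)+o_{P}(\log(n)).\label{e:one:Q}
  \end{align}
\end{lemma}

\begin{proof}
  We first linearize the forecast. We have $p_{t}-\hat\nu_{t}=O(1/t)$ and
  $\hat\nu_{N}-\hat\nu_{t}=(R_{t}-A_{t})(N-t)/N$. By Lem.~\ref{l:sums}, these
  three distributions approach $\nu$ uniformly for $t\in I$. The mean value
  theorem and continuity of $g_{q}$ give
  \begin{equation}
    \frac{J-ND(p_{t})}{N-t}=\ip{g}{R_{t}-A_{t}}
    +o_{P}(1)(|A_{t}|+|R_{t}|)
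    +O_{P}(1)\left(\frac{1}{t}+\frac{\log(n)}{N-t}\right).
    \label{e:linear}
  \end{equation}
  The right-hand side is $O_{P}((\log n)^{-2})$ uniformly on $I$, and
  $V(p_{t})\to V>0$. So with probability tending to $1$, the formula in
  Eq.~\ref{e:target} is used for all $t\in I$. The squares of the error terms
  in Eq.~\ref{e:linear} sum over $I$ to $o_{P}(\log(n))$. Together with
  Lem.~\ref{l:sums}, this proves the bound on $\sum_{t}(b_{t}^{J,N})^{2}$.

  Let $q_{t}=p_{t}$ and $s=0$, or let $q_{t}=q_{t}^{J,N}$ and $s=1$. With
  $y_{t}=\ip{g}{R_{t}-A_{t}}/V$, we have in both cases for $t\in I$
  \begin{equation}
    \delta_{t}:=q_{t}-\nu=A_{t}+sy_{t}v+e_{t},\qquad
    \sum_{t\in I}|e_{t}|^{2}=o_{P}(\log(n)),
    \label{e:delta}
  \end{equation}
  and $\max_{t\in I}|\delta_{t}|=o_{P}(1)$. We claim that for both triples in
  Eq.~\ref{e:triples},
  \begin{equation}
    \sum_{t<N}(\psi_{q_{t}}-\psi_{\nu})(X_{t+1})
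    =\left(s\gamma-\tfrac12\tr(\Gamma\Sigma)\right)\log(n)+o_{P}(\log(n)).
    \label{e:claim}
  \end{equation}

  Consider first the terms with $t\notin I$, where $q_{t}=p_{t}$. Since
  $p_{t}\to\nu$ almost surely, Eqs.~\ref{e:lip} and~\ref{e:taylor} with $r=0$
  provide an almost surely finite $C$ such that, for all $t$, the conditional
  mean and variance of $(\psi_{p_{t}}-\psi_{\nu})(X_{t+1})$ given
  $\mathbf{X}_{\leq t}$ are at most $C|p_{t}-\nu|^{2}$ in absolute value. We
  have $\Expt(|p_{t}-\nu|^{2})=O(1/(t+1))$, and the sum of this over $t<N$,
  $t\notin I$ is $O(\log(m))$. These terms therefore contribute
  $o_{P}(\log(n))$.

  For $t\in I$, $q_{t}$ may depend on future outcomes through $J$, so we use
  the filtration $\cG_{t}$ generated by $\mathbf{X}_{\leq t}$ and
  $\hat\nu_{N}$. Then $q_{t}$ is $\cG_{t}$-measurable, and by exchangeability
  the conditional distribution of $X_{t+1}$ given $\cG_{t}$ is $\nu+R_{t}$.
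  The sum over $I$ differs from the sum of its conditional means by a
  martingale. By Eq.~\ref{e:lip}, its predictable quadratic variation is
  $O_{P}(1)\sum_{t\in I}|\delta_{t}|^{2}=O_{P}(\log(n))$, so it is
  $o_{P}(\log(n))$. By Eqs.~\ref{e:taylor} and~\ref{e:delta} and the
  Cauchy-Schwarz inequality, the conditional means sum to
  \begin{equation}
    \sum_{t\in I}\Bigl(\ip{R_{t}}{\Gamma A_{t}}
    -\tfrac12\ip{A_{t}}{\Gamma A_{t}}
    +sy_{t}\ip{R_{t}-A_{t}}{\Gamma v}
    -\tfrac{s}{2}y_{t}^{2}\gamma V\Bigr)+o_{P}(\log(n)).
  \end{equation}
  Lem.~\ref{l:sums} implies
  $\sum_{t\in I}(R_{t}-A_{t})(R_{t}-A_{t})^{\top}
  =2\Sigma\log(n)+o_{P}(\log(n))$. Hence the four terms contribute $0$,
  $-\tr(\Gamma\Sigma)/2$, $2s\gamma$ and $-s\gamma$ to the coefficient of
  $\log(n)$. This proves Eq.~\ref{e:claim}.

  Subtracting the case $s=0$ from the case $s=1$ gives Eq.~\ref{e:one:T} for
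  the first triple and Eq.~\ref{e:one:Q} for the second. By
  Eq.~\ref{e:sandwich},
  \begin{equation}
    0\leq ND(\hat\nu_{N})-\sum_{i\leq N}g(X_{i})
    \leq N\kl(\hat\nu_{N}|\nu)\leq N\sum_{x}A_{N}(x)^{2}/\nu(x).
    \label{e:walk}
  \end{equation}
  The last expression is $O_{P}(1)$, so Eq.~\ref{e:claim} with $s=0$ gives
  Eq.~\ref{e:one:pbr}.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{t:pointwise}]
  Take $\cN=\{n\}$, so that $T^{j}=T^{j,n}$. Eq.~\ref{e:pbr} is
  Eq.~\ref{e:one:pbr}. For $\epsilon>0$, choose
  $c=(\rho-\kappa/2-\epsilon)\log(n)$ in Eq.~\ref{e:J}. By
  Eqs.~\ref{e:one:pbr} and~\ref{e:one:T}, with probability tending to $1$ we
  have $T_{n}^{J}\geq e^{J}$ and hence $-\log(P_{\{n\},n})\geq J-\log(2)$.
\end{proof}

\subsection{Log-$p$-Value Approximations for Arbitrary Schedules}

The weights in Eq.~\ref{e:mix} depend on the arrangement of the schedule,
and we do not estimate them. We show instead that, whatever the forecast
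$q^{J}$ gains over Laplace's forecast in log-probability, its test
supermartingale gains the fraction $\rho$ of this amount. The first step is
that the outcomes behave as if they had been drawn from $Q^{J,N}$. The reason
is that the factor $n$ in Eq.~\ref{e:one:Q} pays for a union bound over all
values of $J$.

\begin{lemma}\label{l:change}
  For each $n$, $j$ and $t$, let $f_{t}^{j}\in\mathbb{R}^{\cX}$ be a function
  of $\mathbf{X}_{\leq t}$ that does not depend on $\nu$. Under $\Prob$,
  \begin{equation}
    \sum_{t<N}\bigl(f_{t}^{J}(X_{t+1})-\ip{q_{t}^{J,N}}{f_{t}^{J}}\bigr)
    =o_{P}(1)\Bigl(\log(n)+\sum_{t<N}|f_{t}^{J}|^{2}\Bigr).
  \end{equation}
\end{lemma}

\begin{proof}
  Let $Y_{j}$ be the left-hand side with $j$ in place of $J$, and let
  $U_{j}=\sum_{t<N}|f_{t}^{j}|^{2}$. Fix $\epsilon>0$. By Hoeffding's
  lemma~\cite{Hoeffding}, a variable $Y$ with $|Y|\leq c$ satisfies
  $\Expt(e^{\epsilon(Y-\Expt(Y))})\leq e^{\epsilon^{2}c^{2}/2}$. Applied
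  conditionally at each trial, it shows that
  $\exp(\pm\epsilon Y_{j}-\epsilon^{2}U_{j}/2)$ has expectation at most $1$
  under $Q^{j,N}$. The event $B_{j}=\{|Y_{j}|>\epsilon(\log(n)+U_{j})\}$
  therefore satisfies $Q^{j,N}(B_{j})\leq 2n^{-\epsilon^{2}}$, and
  \begin{equation}
    \sum_{j=1}^{j_{n}}
    W\bigl(B_{j}\cap\{Q_{N}^{j,N}\geq n^{1-\epsilon^{2}/2}W_{N}\}\bigr)
    \leq 2j_{n}n^{-1-\epsilon^{2}/2}\to 0.
  \end{equation}
  Eqs.~\ref{e:PW} and~\ref{e:one:Q} now imply $\Prob(B_{J})\to 0$.
\end{proof}

Define $Z_{t}^{j}=Q_{t}^{j}/W_{t}$. For fixed $j$ this is a positive
martingale under $W$ with initial value $1$.

\begin{lemma}\label{l:transfer}
  Under $\Prob$,
  \begin{align}
    \log(Z_{N}^{J})&\geq\log(n/K)-o_{P}(\log(n)),\label{e:Zlow}\\
    \log(T_{N}^{J})&=\Lambda_{N}+\rho\log(KZ_{N}^{J}/n)+o_{P}(\log(n)).
    \label{e:transfer}
  \end{align}
\end{lemma}

\begin{proof}
  Eq.~\ref{e:Zlow} follows from $Q_{N}^{J}\geq Q_{N}^{J,N}/K$ and
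  Eq.~\ref{e:one:Q}.

  Write $a_{t}=b_{t}^{J,N}$, $b_{t}=b_{t}^{J}$, $\pi_{t}=p_{t}-\nu$ and
  $v_{t}=p_{t}h_{p_{t}}$. For either triple in Eq.~\ref{e:triples}, let
  $f_{t}^{j}=\psi_{q_{t}^{j}}-\psi_{p_{t}}$, which does not depend on $\nu$.
  It vanishes for $t<m$. Both $|a_{t}v_{t}|$ and $|b_{t}v_{t}|$ are at most
  $1/\log(n)$, because $b_{t}$ is an average of coefficients that obey the
  bound imposed after Eq.~\ref{e:target}. Hence $p_{t}$, $q_{t}^{J,N}$ and
  $q_{t}^{J}$ approach $\nu$, and $v_{t}$ approaches $v$, uniformly for
  $m\leq t<N$. Apply Eq.~\ref{e:taylor} with $r=\pi_{t}+a_{t}v_{t}$, once with
  $\delta=\pi_{t}+b_{t}v_{t}$ and once with $\delta=\pi_{t}$, and subtract.
  The leading terms involving $\pi_{t}$ cancel, which leaves
  \begin{equation}
    \ip{q_{t}^{J,N}}{f_{t}^{J}}
    =\gamma V\bigl(a_{t}b_{t}-b_{t}^{2}/2\bigr)
    +o_{P}(1)\bigl(|\pi_{t}|^{2}+a_{t}^{2}+b_{t}^{2}\bigr).
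  \end{equation}
  By Eq.~\ref{e:lip}, $|f_{t}^{J}|^{2}=O_{P}(1)(|\pi_{t}|^{2}+b_{t}^{2})$.
  The sums of $|\pi_{t}|^{2}$ and of $a_{t}^{2}$ over $t<N$ are
  $O_{P}(\log(n))$, the latter by Lem.~\ref{l:one}. Define
  $S=\sum_{t<N}b_{t}^{2}$ and $G=V\sum_{t<N}(a_{t}b_{t}-b_{t}^{2}/2)$.
  Lem.~\ref{l:change}, applied to the two triples in turn, gives
  \begin{align}
    \log(T_{N}^{J}/T_{\PBR,N})&=\rho G+o_{P}(1)(\log(n)+S),\label{e:TG}\\
    \log(Z_{N}^{J})&=G+o_{P}(1)(\log(n)+S).\label{e:ZG}
  \end{align}

  It remains to bound $S$. Since $K\leq n+1$, Eq.~\ref{e:Zlow} gives
  $\log(Z_{N}^{J})\geq-o_{P}(\log(n))$. From
  $a_{t}b_{t}\leq a_{t}^{2}+b_{t}^{2}/4$ we get
  $G\leq O_{P}(\log(n))-VS/4$. Substituting both in Eq.~\ref{e:ZG} yields
  $(V/4-o_{P}(1))S\leq O_{P}(\log(n))$. As $V>0$ almost surely,
  $S=O_{P}(\log(n))$. Eqs.~\ref{e:TG} and~\ref{e:ZG} now imply
  $\log(T_{N}^{J}/T_{\PBR,N})=\rho\log(Z_{N}^{J})+o_{P}(\log(n))$, and
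  Eq.~\ref{e:transfer} follows from Eq.~\ref{e:one:pbr}.
\end{proof}

The sequence $N(n)\in\cN$ was arbitrary, so the convergence in probability in
Lem.~\ref{l:transfer} is uniform in $N\in\cN$.

\begin{proof}[Proof of Thm.~\ref{t:main}(a)]
  Take $J=\lfloor\Lambda_{N}-\epsilon\log(n)/2\rfloor$, which has the form of
  Eq.~\ref{e:J}. Since $0<\rho\leq 1$, Lem.~\ref{l:transfer} gives
  $\log(T_{N}^{J})\geq\Lambda_{N}-o_{P}(\log(n))$. With probability tending
  to $1$, we therefore have $1\leq J\leq j_{n}$ and $T_{N}^{J}\geq e^{J}$. In
  that case
  $-\log(P_{\cN,N})\geq J-\log(2)>\Lambda_{N}-\epsilon\log(n)$ for large $n$.
\end{proof}

\subsection{Optimality}

At level $e^{-j}$, we test the validity of a competing $p$-value against the
law $M^{j}\in\overline{\cH}$. This bounds the number of levels at which the
competitor is substantially better. We then show that each level corresponds
to few times.

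\begin{proof}[Proof of Thm.~\ref{t:main}(b)]
  It suffices to prove the statement with $4\epsilon$ in place of $\epsilon$.
  Let $J_{N}=\lfloor\Lambda_{N}+4\epsilon\log(n)\rfloor$ and $z=n/K$. We show
  that the expected number of $N\in\cN$ with $P_{N}\leq e^{-J_{N}}$ is $o(K)$.

  For $1\leq j\leq j_{n}$ define two events determined by the outcomes,
  \begin{align}
    B_{j}'&=\{Z_{N}^{j}\geq zn^{\epsilon}\textrm{ for some }N\in\cN\},
    \notag\\
    B_{j}''&=\{P_{N}\leq e^{-j},\ T_{N}^{j}\leq e^{j}n^{-2\epsilon}
      \textrm{ and }Z_{N}^{j}\geq zn^{-\epsilon}\textrm{ for some }N\in\cN\}.
  \end{align}
  Ville's inequality gives $W(B_{j}')\leq n^{-\epsilon}/z$. At the first $N$
  that satisfies the conditions in $B_{j}''$, we have
  $W_{N}=M_{N}^{j}T_{N}^{j}/Z_{N}^{j}\leq M_{N}^{j}e^{j}n^{-\epsilon}/z$.
  Summing over the outcome sequences up to this first time and applying
  Eq.~\ref{e:valid} to $M^{j}$ gives
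  \begin{equation}
    W(B_{j}'')\leq\frac{e^{j}n^{-\epsilon}}{z}M^{j}(B_{j}'')
    \leq\frac{n^{-\epsilon}}{z}.
    \label{e:first}
  \end{equation}
  With $B_{j}=B_{j}'\cup B_{j}''$, Eq.~\ref{e:PW} and $j_{n}=O(n)$ imply
  \begin{equation}
    \sum_{j=1}^{j_{n}}\Prob(B_{j})=O(Kn^{-\epsilon}).
    \label{e:count}
  \end{equation}

  Let $E_{N}$ be the event that $1\leq J_{N}\leq j_{n}$,
  $Z_{N}^{J_{N}}\geq zn^{-\epsilon}$ and
  \begin{equation}
    \log(T_{N}^{J_{N}})\leq\Lambda_{N}+\rho\log(Z_{N}^{J_{N}}/z)
    +\frac{\epsilon}{2}\log(n).
  \end{equation}
  By Lem.~\ref{l:transfer}, $\min_{N\in\cN}\Prob(E_{N})\to 1$. If $E_{N}$
  occurs and $B_{J_{N}}'$ does not, then $0<\rho\leq 1$ implies
  $\log(T_{N}^{J_{N}})\leq\Lambda_{N}+3\epsilon\log(n)/2
  \leq J_{N}-2\epsilon\log(n)$ for large $n$. Thus $E_{N}$ and
  $P_{N}\leq e^{-J_{N}}$ together imply $B_{J_{N}}$.

  Let $E$ be the event that the map $N\mapsto J_{N}$ on $\{n,\ldots,2n\}$
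  takes no value more than $m$ times. To see that $\Prob(E)\to 1$, fix a
  regular $\nu$. By Hoeffding's inequality and a union bound, with probability
  tending to $1$ the last expression in Eq.~\ref{e:walk} is at most
  $(\log n)^{2}$ for all $N\in\{n,\ldots,2n\}$, and
  $\sum_{N<i\leq N'}g(X_{i})\geq(N'-N)D(\nu)/2$ for all $N,N'$ in this range
  with $N'-N\geq m$. For such pairs, Eq.~\ref{e:walk} then gives
  $\Lambda_{N'}-\Lambda_{N}\geq mD(\nu)/2-(\log n)^{2}$. This exceeds $1$ for
  large $n$, so $J_{N'}\neq J_{N}$.

  Combining these observations,
  \begin{equation}
    \frac{1}{K}\sum_{N\in\cN}\Prob(P_{N}\leq e^{-J_{N}})
    \leq\Prob(E^{c})+\max_{N\in\cN}\Prob(E_{N}^{c})
    +\frac{m}{K}\sum_{j=1}^{j_{n}}\Prob(B_{j}).
  \end{equation}
  The last term is $O(mn^{-\epsilon})$ by Eq.~\ref{e:count}, so all three
  terms tend to zero.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{t:bounded}]
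  Decreasing $c_{n}$ enlarges the events in question, so we may assume
  $c_{n}\leq\log(n)$. Write $T_{N}=T_{\PBR,N}=W_{N}/M_{N}$, where
  $M\in\overline{\cH}$. Let $J_{N}=\lfloor\log(T_{N})+c_{n}\rfloor$ and
  \begin{equation}
    B_{j}=\{P_{N}\leq e^{-j}\textrm{ and }T_{N}\leq e^{j+1-c_{n}}
    \textrm{ for some }N\in\{n,\ldots,2n\}\}.
  \end{equation}
  If $P_{N}\leq e^{-c_{n}}/T_{N}$, then $B_{J_{N}}$ occurs. The argument for
  Eq.~\ref{e:first} gives
  $W(B_{j})\leq e^{j+1-c_{n}}M(B_{j})\leq e^{1-c_{n}}$.

  Let $k=\lceil e^{c_{n}/2}\rceil$. Let $E_{N}$ be the event that
  $1\leq J_{N}\leq j_{n}$ and $\log(T_{N'})\geq\log(T_{N})+1$ for all
  $N'\geq N+k$. For each $j$, at most $k$ times $N$ satisfy both $J_{N}=j$
  and $E_{N}$. Almost surely $g_{p_{t}}\to g_{\nu}$, and so
  $\log(T_{N})/N\to D(\nu)$. With probability tending to $1$, we therefore
  have $1\leq J_{N}\leq j_{n}$ for all $N\in\{n,\ldots,2n\}$ and
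  $g_{p_{t}}\geq g_{\nu}-D(\nu)/2$ for all $t\geq n$. In that case $E_{N}$
  occurs provided that
  $\sum_{N<i\leq N+s}(g_{\nu}(X_{i})-D(\nu)/2)\geq 1$ for all $s\geq k$. The
  probability of this condition does not depend on $N$, and it tends to $1$
  by the strong law of large numbers. Hence the average in the theorem is at
  most $o(1)+C_{0}kj_{n}e^{1-c_{n}}/(n+1)$, which tends to zero.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BC} A.~R. Barron and T.~M. Cover.
A bound on the financial value of information.
\emph{IEEE Trans. Inf. Theory}, 34:1097--1100, 1988.

\bibitem{Bierhorst} P.~Bierhorst.
A robust mathematical model for Clauser-Horne experiments, with implications
for rigorous statistical analysis. arXiv:1312.2999.

\bibitem{BHLP} F.~G. S.~L. Brand\~ao, A.~W. Harrow, J.~R. Lee, and Y.~Peres.
Adversarial hypothesis testing and a quantum Stein's lemma for restricted
measurements. \emph{IEEE Trans. Inf. Theory}, 66:5037--5054, 2020.

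\bibitem{Clerico} E.~Clerico, T.~Wegel, I.~Azangulov, and P.~Rebeschini.
Time-sensitive anytime-valid testing. arXiv:2605.06521, 2026.

\bibitem{Corenflos} A.~Corenflos.
An iterated-logarithm price of anytime validity for log-optimal e-processes.
arXiv:2611.11874, 2026.

\bibitem{CO} T.~M. Cover and E.~Ordentlich.
Universal portfolios with side information.
\emph{IEEE Trans. Inf. Theory}, 42:348--363, 1996.

\bibitem{EW} D.~Elkouss and S.~Wehner.
(Nearly) optimal $P$-values for all Bell inequalities. arXiv:1510.07233.

\bibitem{GdR} P.~Gr\"unwald and S.~de~Rooij.
Asymptotic log-loss of prequential maximum likelihood codes.
In \emph{Proc. 18th Conference on Learning Theory}, 2005.

\bibitem{Hoeffding} W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

\bibitem{KvM} N.~W. Koning and S.~van Meer.
Anytime validity is free: inducing sequential tests.
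\emph{J. R. Stat. Soc. B}, 88:1366--1384, 2026.

\bibitem{Ming} J.~Ming, A.~Ramdas, Y.~Shen, R.~Wang, and I.~Waudby-Smith.
Combining e-values using demi-supermartingales. arXiv:2603.10329, 2026.

\bibitem{OJ} F.~Orabona and K.-S. Jun.
Tight concentrations and confidence sequences from the regret of universal
portfolio. \emph{IEEE Trans. Inf. Theory}, 70:436--455, 2024.

\bibitem{PK} I.~Pikovsky and I.~Karatzas.
Anticipative portfolio optimization.
\emph{Adv. Appl. Probab.}, 28:1095--1122, 1996.

\bibitem{Pollak} M.~Pollak.
Optimality and almost optimality of mixture stopping rules.
\emph{Ann. Statist.}, 6:910--916, 1978.

\bibitem{Rissanen} J.~Rissanen.
Universal coding, information, prediction, and estimation.
\emph{IEEE Trans. Inf. Theory}, 30:629--636, 1984.

\bibitem{RW} R.~T. Rockafellar and R.~J.-B. Wets.
\emph{Variational Analysis}. Springer, Berlin, 1998.

\bibitem{Shafer} G.~Shafer, A.~Shen, N.~Vereshchagin, and V.~Vovk.
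Test martingales, Bayes factors and $p$-values.
\emph{Statist. Sci.}, 26:84--101, 2011.

\bibitem{Ville} J.~Ville.
\emph{\'Etude critique de la notion de collectif}.
Gauthier-Villars, Paris, 1939.

\bibitem{VO} V.~Vor\'a\v{c}ek and F.~Orabona.
STaR-Bets: Sequential target-recalculating bets for tighter confidence
intervals. 2025.

\bibitem{WKCZ} P.~Wills, E.~Knill, K.~Coakley, and Y.~Zhang.
Performance of test supermartingale confidence intervals for the success
probability of Bernoulli trials. arXiv:1709.04078, 2017.

\bibitem{ZGK} Y.~Zhang, S.~Glancy, and E.~Knill.
Asymptotically optimal data analysis for rejecting local realism.
\emph{Phys. Rev. A}, 84:062118, 2011.

\end{thebibliography}

\end{document}
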